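# The Exact Communication Cost of Decentralized Clustering, With and Without Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each sensor of a network holds one noisy measurement of one of $K$ unknown centroids in $\mathbb R^d$, and must identify its cluster without a fusion center. This paper determines how many bits the sensors have to broadcast when $K$ is large. Let $\sigma^2$ be the noise variance, $\Delta$ the separation of the centroids, and $r=\Delta^2/(\Delta^2+2d\sigma^2)$. In high dimension, $(1+o(1))\,r^{-2}K\log_2K$ bits are necessary for every interactive protocol. A polynomial-time protocol attains this number for arbitrary separated centroids, without knowing $K$. If the sensors transmit without listening to one another, then for Gaussian centroids at low signal-to-noise ratio the cost is multiplied by exactly
$$\beta_*=\min_{0<\gamma<1}\frac{-2\ln(1-\gamma)}{\gamma^2}=4.9108\ldots$$
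This second threshold holds for arbitrary quantizers, at every separation $\Delta\gg\sigma\sqrt{\ln K}$. When $\Delta^4\ll\sigma^4d\ln K$, the fraction of correctly clustered sensors jumps from zero to one as it is crossed.

## I. Introduction

Communication is often the scarcest resource of a sensor network. Pastor, Dupraz and Socheleau [1] asked how sensors holding one Gaussian measurement each can cluster themselves while exchanging as little data as possible, when the noise variance is known and the number of clusters is not. In their algorithm, an unmarked sensor starts the estimation of a centroid, the sensors close to that centroid mark themselves, and this is repeated until all are marked. Their analysis, continued in [2], concerns the centroid estimator. It leaves open how much communication clustering requires, and how much is saved by feedback such as marking.

Distributed clustering has mostly been studied as the approximation of a $K$-means objective on arbitrary data. With $N$ sites, that task takes about $N+Kd$ broadcast bits, up to logarithmic factors [3], [4]. Lower bounds for Gaussian estimation [5]–[7] concern parameters rather than labels, and leave the constants unspecified.

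Several works are closer to our question. Two parties testing for a correlation $r$ obtain at most $r^2$ bits of evidence per transmitted bit [8], even interactively [9]. Related inequalities bound the information that a supervised learner must retain about a Gaussian cluster [10]. A party that holds all the centroids can sketch them with $O(r^{-2}\log K)$ bits each, up to terms depending on precision [11]. In our problem, however, nobody holds the centroids or knows which sensors are correlated.

In what follows, we answer both questions with exact constants. With interaction, the cost is $r^{-2}K\log_2K$, and the best accuracy grows linearly with the budget up to that value. Marking turns out to be an optimal use of feedback. For instance, the noise level $\sigma_{\lim}$ at which the algorithm of [1] degrades corresponds in high dimension to $r=1/3$, where $(9+o(1))K\log_2K$ bits suffice.

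Without interaction, the clusters must be discovered from the messages alone, and the constant $\beta_*$ appears. Its origin is easy to see for Gaussian quantizers. Describing $m$ coordinates with distortion $1-\gamma$ costs $-\frac m2\ln(1-\gamma)$ nats. Two descriptions from one cluster share about $mr^2\gamma^2/2$ nats. A group of $s$ descriptions stands out among about $K^s$ competitors when its $s^2/2$ pairs share $s\ln K$ nats, as in the unquantized threshold of [14]. Optimizing $\gamma$ gives $\beta_*$.

The difficulty is to show that no other quantizers do better. Already for two sensors, this involves the biclustering problem of [12], for which no general solution is known. Its single-letter version is studied in [13]. We prove the bound that is needed for arbitrary encoders at low signal-to-noise ratio, simultaneously for all subgroups of a cluster.

Our converses use Fisher information as in [6], the Brownian representation of entropy [15], and a second moment truncated on all subsets, in the spirit of [16]. The interactive algorithm borrows the recentering of data from [17], random Fourier features from [18], and exponential shifts from [19].

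Section II defines the model. Section III states the results and proves the lower bounds. Section IV gives the two algorithms, and Section V concludes. Three lemmas are proved in the appendices.

## II. Signal model

Sensor $n\le N$ observes $Y_n=\theta_{z_n}+\sigma Z_n$. The labels $z_n\in\{1,\dots,K\}$ are i.i.d., and the $Z_n\sim\mathcal N(0,I_d)$ are independent of everything else. The values $\sigma$ and $\Delta$ are known. We rescale so that $\sigma^2=1-r$ and $\Delta^2=2rd$, and consider two models.

- In the *Gaussian model*, the labels are uniform and the centroids are independent with law $\pi=\mathcal N(0,rI_d)$. Each $Y_n$ is then standard Gaussian, and two measurements from one cluster have correlation $r$.
- In the *worst-case model*, the law of the labels is arbitrary, and the centroids are arbitrary points at mutual distance at least $\Delta$.

The sensors share public randomness. In a *protocol of length $B$*, at most $B$ bits are broadcast. The previous bits determine who speaks next, so silence and timing carry no free information. Each bit depends on the speaker's measurement and on the previous bits. The protocol is *one-shot* if each sensor sends one message $M_n$, of a prescribed and possibly zero length, that does not depend on the other messages.

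After hearing the transcript $\Pi$, sensor $n$ outputs an integer $g_n(Y_n,\Pi)$. The *accuracy* is
$$\mathbb E\max_{\varphi\text{ injective}}\frac1N\#\{n:g_n(Y_n,\Pi)=\varphi(z_n)\}.$$
In the worst-case model, we take its infimum over the centroids and the label laws.

Put $\lambda=\ln K$ and $B_0=r^{-2}K\log_2K$. Limits are taken as $K\to\infty$, with $N/B_0\to\infty$ and $r$ bounded away from $1$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_k$ for the $L^k$ norm. We also set
$$c_*=\frac4{\beta_*}=\max_{0<\gamma<1}\frac{2\gamma^2}{-\ln(1-\gamma)}=0.8145\ldots$$

Besides standard concentration inequalities [20], we use three Gaussian facts. For standard Gaussian vectors $Z,Z'$ with correlation $\varrho$, and $a\ge1$, hypercontractivity [21] states that
$$\|\mathbb E[h(Z')\mid Z]\|_a\le\|h\|_{1+\varrho^2(a-1)}.\tag{1}$$
The logarithmic Sobolev inequality [22] for $\mathcal N(0,rI)$ states that $\mathrm{Ent}(p)\le\frac r2\mathbb E[\|\nabla p\|^2/p]$. Finally, Jensen's inequality gives, for every event $A$,
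$$\|\mathbb E[Z\mid A]\|^2\le2\ln(1/\mathbb P(A)).\tag{2}$$

## III. Theoretical framework

### A. Main results

**Theorem 1.** *Suppose that $r^2d/\lambda\to\infty$, and fix $\beta>0$. In both models, the best accuracy of protocols of length $\beta B_0$ tends to $\min(\beta,1)$.*

**Theorem 2.** *Consider the Gaussian model with $r\to0$, $r^2\lambda\to\infty$ and $rd/\lambda\to\infty$. Fix $\beta>0$, and let $A_K$ be the best accuracy of one-shot protocols of length $\beta B_0$.*

1. *If $\beta>\beta_*$, then $A_K\to1$.*
2. *If $\beta<\beta_*$, then $\limsup A_K<1$.*
3. *If $\beta<\beta_*$ and $r^2d/\lambda\to0$, then $A_K\to0$.*

The condition $r^2\lambda\to\infty$ says that the low signal-to-noise limit is taken slowly. The condition $rd/\lambda\to\infty$ means $\Delta^2\gg\sigma^2\ln K$. Where both theorems apply, interaction divides the cost of accurate clustering by exactly $\beta_*$.

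In the rest of this section, we work in the Gaussian model and fix the public randomness.

### B. Reduction to narrow labels

For a transcript $\tau$ and an output label $\ell$, define
$$F_{\tau\ell}(y)=\tfrac1N\#\{n\text{ silent in }\tau:g_n(y,\tau)=\ell\},\qquad q_{\tau\ell}(\theta)=\mathbb EF_{\tau\ell}(\theta+\sigma Z).$$
Call $\ell$ *narrow* if $p_{\tau\ell}=\int q_{\tau\ell}\,d\pi\le\lambda/K$. Let $q_\tau$ be the supremum of $q_{\tau\ell}$ over narrow labels.

**Lemma 1.** *A protocol of length $O(B_0)$ has accuracy at most $\mathbb Eq_\Pi(\theta_1)+o(1)$. Moreover, for every $t>0$,*
$$\sum_{\ell\text{ narrow}}\int q_{\tau\ell}^{1+t/r}\,d\pi\le(\lambda/K)^{\frac t{1+t}\cdot\frac{1-r}r}.\tag{3}$$

*Proof.* Only $o(N)$ sensors speak. Given the centroids and $\Pi$, the silent sensors keep their original independent laws. The number of those that lie in cluster $k$ and output $\ell$ has mean $Nq_{\Pi\ell}(\theta_k)/K$, and the variances sum over $\ell$ to at most $N/K$. Replacing these numbers by their means therefore changes the accuracy by at most $\sqrt{K/N}$. At most $K/\lambda$ labels are not narrow, so the first claim follows by symmetry of the clusters.

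A centroid and a measurement from its cluster have correlation $\sqrt r$. By (1), the term $\ell$ in (3) is at most $p_{\tau\ell}^{(1+t/r)/(1+t)}$. It remains to use $\sum_\ell p_{\tau\ell}\le1$. ∎

### C. Converse for interactive protocols

Fano's inequality does not give the right constant here, because the relabeling $\varphi$ can hide $K\log_2K$ bits. A second moment argument removes this loss.

**Proposition 1.** *In every dimension, a protocol of length $\beta B_0$ has accuracy at most $\beta+o(1)$.*

*Proof.* Condition on all the labels. The inputs leading to a transcript $\tau$ form a product set, so $p_\tau(\theta)=\mathbb P(\Pi=\tau\mid\theta)$ factorizes over the centroids. Given $\Pi$, the centroids are thus independent, with densities $f_k$ relative to $\pi$.

Let $m_n=\mathbb E[Z_n\mid\Pi,\theta]$. Then $\nabla_{\theta_k}\ln p_\Pi=\sigma^{-1}\sum_{z_n=k}m_n$. For $n\ne n'$, conditional independence gives $\mathbb E\langle m_n,m_{n'}\rangle=\mathbb E\langle Z_n,Z_{n'}\rangle=0$. The logarithmic Sobolev inequality and (2) yield
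$$I(\theta;\Pi)\le\frac r{2(1-r)}\sum_n\mathbb E\|m_n\|^2\le\frac r{1-r}H(\Pi\mid\theta).$$
Hence $\sum_k\mathbb E\ln f_k(\theta_k)=I(\theta;\Pi)\le rH(\Pi)\le\beta K\lambda/r$. The negative part of $\ln f_k(\theta_k)$ has mean at most $1$. For any $R>1$, it follows that
$$\frac1K\sum_k\mathbb P(f_k(\theta_k)>R)\le\frac{1+\beta\lambda/r}{\ln R}.\tag{4}$$

For $k\ne l$ and any $x$, the factorization gives
$$\mathbb E[f_k(x)f_l(x)]=\sum_\tau\mathbb P(\Pi=\tau\mid\theta_k=\theta_l=x)=1.$$
So $\bar f=K^{-1}\sum_kf_k1_{\{f_k\le R\}}$ satisfies $\mathbb E\int\bar f^2d\pi\le1+R/K$.

Fix $\eta,t>0$. By (3), $\pi(q_\tau>\eta)\le\Gamma$ for every $\tau$, where $\Gamma$ is $\eta^{-1-t/r}$ times the right side of (3). The Cauchy–Schwarz inequality gives
$$\frac1K\sum_k\mathbb P\big(q_\Pi(\theta_k)>\eta,\ f_k(\theta_k)\le R\big)=\mathbb E\int_{\{q_\Pi>\eta\}}\bar f\,d\pi\le\sqrt{\Gamma(1+R/K)}.\tag{5}$$
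Take $R=\eta^2K/\Gamma$. Then $\Gamma\to0$ and $\ln R\ge(\frac t{1+t}-o(1))\lambda/r$. By Lemma 1, (4) and (5), the accuracy is at most $2\eta+\beta(1+1/t)+o(1)$. Let $\eta\to0$ and $t\to\infty$. ∎

When $d/\lambda\to\infty$, Gaussian centroids are $(1-o(1))\Delta$-separated with probability tending to one. After adjusting their variance by a factor $1+o(1)$, Proposition 1 therefore applies to the worst-case model. Likewise, a worst-case protocol applies to the Gaussian model.

### D. Likelihood of a group of messages

We now assume the hypotheses of Theorem 2. An encoder has *size* $b$ if it takes at most $e^b$ values, or if $b\ge2d$.

Consider a set $S$ of sensors from one cluster, together with two further measurements $Y,Y'$ from that cluster, called *probes*. Let $Q$ be the law under which the messages and the pair $(Y,Y')$ keep their marginals but are independent. For $T\subset S$, let $\Lambda_T$ be the density of $((Y,Y'),(M_n)_{n\in T})$ relative to $Q$.

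**Proposition 2.** *Let $\beta'=(1-4\epsilon)\beta_*$ with $0<\epsilon<1/4$, and $b_*=\beta'\lambda/r^2$. For every $\eta>0$ there is $\delta>0$ such that the following holds for large $K$. If the encoders have sizes $b_n\in[\lambda/2,\delta b_*]$ with $\sum_{n\in S}b_n\le b_*$, then*
$$\mathcal E_S=\{\Lambda_T\le K^{(1-\epsilon)|T|}\text{ for every }T\subset S\}$$
*has probability at least $1-\eta$.*

*Proof.* Write the centroid as $W_r$, where $W$ is a standard Brownian motion. For $t\le r$, let $f_n(x,t)$ be the probability of the observed message $M_n$ given $W_t=x$. Let $f_0(x,t)$ be the corresponding density of the probes. Put $u_n(t)=\nabla\ln f_n(W_t,t)$, that is,
$$u_n(t)=\frac{\mathbb E[Y_n-W_t\mid M_n,W_t]}{1-t},\qquad u_0(t)=\frac{Y+Y'-2W_t}{1+r-2t}.$$
Define
$$X_T(t)=\int_0^t\sum_{\substack{i<j\\ i,j\in T\cup\{0\}}}\langle u_i(s),u_j(s)\rangle\,ds.$$

Fix values of the messages and probes. Each $f_n$ solves the backward heat equation. By Itô's formula, $e^{-X_T(t)}\prod_{n\in T\cup\{0\}}f_n(W_t,t)$ is a nonnegative local martingale. Its mean at time $r$ is thus at most $\prod_nf_n(0,0)$, the $Q$-density of these values. Multiplying by $\Lambda_T$ and integrating over the values gives
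$$\mathbb E\big[\Lambda_Te^{-X_T(r)}\big]\le1.$$
Since $|S|=O(r^{-2})\le\lambda$, Markov's inequality and a union bound show that, with probability $1-o(1)$,
$$\ln\Lambda_T\le X_T(r)+\epsilon|T|\lambda\quad\text{for all }T\subset S.\tag{6}$$

Let $G_t$ be the matrix $(\langle u_i(t),u_j(t)\rangle)_{i,j\in S}$ with its diagonal set to zero. For every $T$,
$$X_T(r)\le|T|\left(\max_{n\in S}\int_0^r|\langle u_0,u_n\rangle|\,dt+\frac12\int_0^r\|G_t\|\,dt\right).\tag{7}$$
We have $r^2b_n\to\infty$. Lemma 2(ii) of Appendix A, applied given $W_t$, therefore gives
$$\|\langle u_0,u_n\rangle\|_k\le C_krb_n,\qquad\|\langle u_i,u_j\rangle\|_k\le C_kr\sqrt{b_ib_j}\quad(i\ne j).\tag{8}$$
The maximum in (7) thus exceeds $\epsilon\lambda$ with probability at most $C\sum_n(r^2b_n/\epsilon\lambda)^2=O(\delta/\epsilon^2)$.

For even $k\ge4$, expand $\mathbb E\operatorname{tr}G_t^k$ as a sum over cycles $(i_1,\dots,i_k)$. By (8) and Hölder's inequality, the cycles with a repeated index contribute at most $C_k'\delta(rb_*)^k$. Given $W$, the $u_n$ are independent. A cycle with distinct indices therefore contributes $\mathbb E\operatorname{tr}(\Sigma_{i_1}\cdots\Sigma_{i_k})$, where $\Sigma_n(t)=\mathbb E[u_nu_n^{\mathsf T}\mid W]$. Hölder's inequality for traces yields
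$$(\mathbb E\|G_t\|^k)^{1/k}\le\sum_{n\in S}(\mathbb E\operatorname{tr}\Sigma_n(t)^k)^{1/k}+(C_k'\delta)^{1/k}rb_*.$$

By Lemma 3 of Appendix B, the $L^k$ norm of $\frac12\int_0^r\|G_t\|\,dt$ is then at most
$$\big(c_*/4+\epsilon_k+(C_k'\delta)^{1/k}+o(1)\big)\beta'\lambda,$$
where $\epsilon_k\to0$. Note that $c_*\beta'/4=1-4\epsilon$. Choose $k$ large, and then $\delta$ small. By Markov's inequality, the last term of (7) exceeds $(1-3\epsilon)\lambda$ with probability at most $\eta/2$. Together with (6), this proves the claim. ∎

### E. Converse for one-shot protocols

We prove statements 2 and 3 of Theorem 2. The idea is that the speakers of a cluster are hidden among the speakers that are alone in their own clusters. Fix $\beta<\beta'=(1-4\epsilon)\beta_*<\beta_*$.

Call a sensor *heavy* if its message length is at least $\lambda/2$ nats, and *light* otherwise. Adding $K$ constant heavy messages costs $o(B_0)$ bits. We may thus assume that the number $h$ of heavy sensors satisfies $K\le h=O(K/r^2)=o(K\lambda)$.

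Let $S$ be the set of heavy sensors of cluster $1$, and $s=|S|$. Let $U$ consist of $S$ and of every sensor that is the only heavy member of another cluster. The number of the latter has mean $h(1-1/K)^h=K^{1-o(1)}$. By the bounded differences inequality and Markov's inequality, with probability $1-o(1)$,
$$|U|\ge K^{1-\epsilon/2},\qquad s\le\lambda.\tag{9}$$

Let $\mathcal F$ record $U$, $s$, the heavy messages outside $U$, and the centroids of the clusters $k\ne1$ that do not meet $U$. Given $\mathcal F$, the set $S$ is a uniform $s$-subset of $U$, and the measurements in $U\setminus S$ are independent standard Gaussian vectors.

*1) Removing the light messages.* Given the centroids, the light messages are independent, and each is generated from the uniform mixture of the clusters. In this mixture, replace $\theta_1$ by $s$ artificial centroids, one for each $n\in S$, drawn from the law of a centroid given $M_n$ alone. We show that this changes the joint law by $o(1)$ in total variation.

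For one light sensor, let $\bar P$ be its message law under the mixture of $\theta_2,\dots,\theta_K$. Let $P'$ be its law after adding $j\le\lambda$ centroids, whose message laws are $P_1,\dots,P_j$. Then
$$\sum_m\frac{(P'-\bar P)^2}{P'+\bar P}\le\frac j{K^2}\sum_{i\le j}\sum_m\left(\bar P+\frac{2KP_i}{(K-1)\bar P+P_i}\right),$$
where $m$ ranges over at most $\sqrt K$ messages. Each added centroid, true or artificial, has law $\pi$ and is independent of $\theta_2,\dots,\theta_K$. By exchangeability, the last fraction has mean $2$. The expected squared Hellinger distance is therefore $O(\lambda^2K^{-3/2})$. Its sum over the at most $K\lambda^2$ light speakers is $o(1)$.

After this replacement, the transcript can be generated from $\mathcal F$ and $(M_n)_{n\in U}$ without knowing $S$. Indeed, one draws a centroid given $M_n$ for every $n\in U$, and then draws the light messages.

*2) Second moment.* Condition on $\mathcal F$ satisfying (9), and draw two probes from cluster $1$. Extend $Q$ by making all messages in $U$ independent, and generate $\Pi$ as above. Let $\bar\Lambda$ be the average of $\Lambda_S1_{\mathcal E_S}$ over the $s$-subsets of $U$.

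Take two such subsets $S,S'$, with intersection $T$. Given the probes and the messages in $T$, the variables $\Lambda_S$ and $\Lambda_{S'}$ are $Q$-independent, each with mean $\Lambda_T$. Hence
$$\mathbb E_Q\bar\Lambda^2\le\mathbb E_{S,S'}K^{(1-\epsilon)|S\cap S'|}\le\big(1+K^{1-\epsilon}s/|U|\big)^s=1+o(1).$$

Put $a=\sum_{\ell\text{ narrow}}F_{\Pi\ell}(Y)F_{\Pi\ell}(Y')\in[0,1]$. Under $Q$, the probes are independent of $\Pi$, so (3) with $t=r$ gives $\mathbb E_Qa=o(1)$. By the Cauchy–Schwarz inequality, $\mathbb E_Q[a\bar\Lambda]=o(1)$. Thus $\mathbb E[a1_{\mathcal E_S}]=o(1)$ in the original model. Since $\mathbb Eq_\Pi(\theta_1)^2\le\mathbb Ea$, Lemma 1 gives
$$\text{accuracy}\le\sqrt{1-\mathbb P(\mathcal E_S)}+o(1).\tag{10}$$

*3) Probability of $\mathcal E_S$.* Let $b_n$ be the minimum of $2d$ and the message length in nats. Fix $\eta>0$, and take $\delta$ small enough for Proposition 2. At most $K/\delta$ sensors have $b_n>\delta b_*$. None of them lies in $S$ with probability at least $e^{-1/\delta}-o(1)$.

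Independently, the total size of the other members of $S$ has mean at most $(\beta/\beta'+o(1))b_*$ and variance at most $\delta b_*^2$. For small $\delta$, it is at most $b_*$ with probability at least $1-\eta$. Therefore
$$\mathbb P(\mathcal E_S)\ge e^{-1/\delta}(1-\eta)^2-o(1),$$
and (10) proves statement 2.

If $r^2d/\lambda\to0$, no size exceeds $\delta b_*$, so the factor $e^{-1/\delta}$ disappears. Letting $\eta\to0$ proves statement 3. ∎

## IV. Clustering algorithms

Throughout this section, $0<\epsilon\le1/100$ is fixed and constants may depend on it.

### A. One-shot algorithm

*1) Quantization.* Apply the Gaussian rate-distortion theorem [23] at the distortion $1-\gamma$ that defines $c_*$. It provides a quantizer in some fixed dimension $d_0$, with $e^b$ values, whose reconstruction $v=\mathbb E[Z\mid M]$ satisfies
$$J=\mathbb Evv^{\mathsf T},\qquad F:=\|J\|_F^2\ge(\operatorname{tr}J)^2/d_0\ge(1-\epsilon)c_*b.$$
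Choose integers $s\to\infty$ with $sr\to0$ and $sr^2d/\lambda\to\infty$. Put
$$m=\left\lceil\frac{4(1+\epsilon)\lambda}{(1-\epsilon)^2r^2Fs}\right\rceil,$$
so that $md_0\le d$ for large $K$. Every sensor quantizes its first $m$ blocks of $d_0$ coordinates and obtains a vector $V_n$. The first $\lceil(1+\epsilon)sK\rceil$ sensors broadcast theirs. This takes at most $(1+10\epsilon)\beta_*B_0$ bits.

*2) Classification.* Join two sensors by an edge if $\langle V_i,V_j\rangle\ge(1-\epsilon)rmF$. A silent sensor lists the cliques of size $s$ formed by itself and $s-1$ speakers. It outputs the smallest index of a speaker that appears in one of them.

*3) Proof of statement 1 of Theorem 2.* Fix a silent sensor. With probability $1-o(1)$, its cluster has between $s$ and $2s$ speakers. Within a cluster, the Hermite expansion gives $\mathbb E\langle v,v'\rangle\ge rF$ on each block. By Hoeffding's inequality, a given edge is missing with probability at most $e^{-c\lambda/s}$. Since $s^2=o(\lambda)$, the sensor and all these speakers form a clique with probability $1-o(1)$.

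It remains to exclude cliques that meet several clusters. Consider $s$ sensors spread over $g\ge2$ clusters, in groups of sizes $s_a$. The number $p$ of pairs from different clusters satisfies
$$p\ge\binom s2-\binom{s-g+1}2\ge(g-1)s/2.$$
On one block, let $h_a$ be the sum of the reconstructions in group $a$, and let $\Xi=\sum_{a<a'}\langle h_a,h_{a'}\rangle$. The $h_a$ are independent and centered, with covariance at most $s_a(1+sr)J$. Hence $\mathbb E\Xi=0$ and $\mathbb E\Xi^2\le(1+o(1))pF$.

Given its centroid, $h_a$ is a sum of independent bounded vectors, and its mean is a $Cs_a$-Lipschitz function of the centroid. It is therefore sub-Gaussian with variance proxy $C(s_a+rs_a^2)=O(s_a)$. The Hanson–Wright inequality [20], applied to each of the $d_0$ coordinates, shows that $\Xi$ has subexponential norm $O(\sqrt p)$. As $r\sqrt p\to0$,
$$\ln\mathbb Ee^{x\Xi}\le(1+o(1))x^2pF/2\qquad(0\le x\le r).$$

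Chernoff's bound over the $m$ blocks shows that all $p$ edges are present with probability at most $K^{-(1+\epsilon/2)(g-1)}$. The expected number of such $s$-sets containing the fixed sensor is at most $(2s^2)^sK^{g-1}$. Since $(2s^2)^s=K^{o(1)}$, the sum over $g\ge2$ tends to zero.

With probability $1-o(1)$, the sensor thus outputs the index of the first speaker of its cluster. As $\epsilon$ is arbitrary, Theorem 2 is proved. ∎

### B. Interactive algorithm

We now work in the worst-case model. Lemma 4 of Appendix C provides a test for each large integer $L$ with $r^2d\ge C\ln L$. After a preamble of $O(L/r^2)$ bits, any sensor can compute a *signature* of at most $(1+30\epsilon)r^{-2}\log_2L+C$ bits. Another member of its cluster rejects it with probability at most $L^{-c}$. The probability that a second sensor is in another cluster and accepts it is at most $L^{-1-c}$.

*1) Initialization.* The algorithm runs in phases $L=L_0,2L_0,4L_0,\dots$, each with its own preamble and fresh sensors. The constant $L_0$ is chosen so that the sums over phases satisfy $\sum L^{-c}\le\epsilon^4$ and $\sum e^{-2\epsilon^2L}\le\epsilon$.

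*2) Marking.* In phase $L$, we poll $L$ sensors in turn. Each sends one bit to say whether it is marked. If it is not, it broadcasts its signature. Every sensor marks itself when it first sends or accepts a signature, and takes the rank of that signature as its label.

*3) Termination.* The algorithm stops after the first phase that produces at most $\epsilon L$ signatures, or when the budget is spent. It does not use $K$, and it runs in polynomial time.

*4) Proof of achievability in Theorem 1.* We may assume $\beta\le1$. Let $L_1\le4K/\epsilon$ be the first phase size that is at least $2K/\epsilon$. Consider all phases up to $L_1$, and attach to each polled sensor the signature it would send. These phases use $O(K)=o(N)$ sensors.

The *leader* of a cluster is its first polled member. Call a sensor outside the preambles *faulty* if it rejects its leader's signature, or if it or its leader accepts the signature of a polled sensor from another cluster. Given the labels, a sensor and its leader have the same probability of accepting such a signature. Each sensor is therefore faulty with probability at most $3\epsilon^4$.

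If a sensor is not faulty, then its leader transmits when polled, and the sensor takes the leader's label. So the expected number of signatures from non-leaders is at most $6\epsilon^4L_1\le24\epsilon^3K$. With probability at least $1-\epsilon$, there are at most $\epsilon K$ of them. In that case the algorithm stops by phase $L_1$. Polling and preambles cost $O(K/r^2)=o(B_0)$ bits.

Suppose that the algorithm stops by itself. The conditional probability that a fresh sensor is unmarked never increases, and it equals the probability that the next poll produces a signature. By the Azuma–Hoeffding inequality, it is at most $2\epsilon$ at termination, except on an event of probability at most $\epsilon$. A marked sensor that is not faulty has its leader's label.

Suppose instead that the budget is spent. Then at least $j=\lfloor(\beta-32\epsilon)_+K\rfloor$ leaders have spoken. The first $j$ distinct labels of an i.i.d. sequence have expected total probability at least $j/K$. Indeed, when $K-i$ labels remain, the next one removes on average at least a fraction $1/(K-i)$ of the remaining probability, by the Cauchy–Schwarz inequality.

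Adding the error probabilities, the accuracy is at least $\beta-40\epsilon-o(1)$. With Proposition 1, this proves Theorem 1. ∎

## V. Conclusion & perspectives

In high dimension, decentralized clustering costs $r^{-2}\log_2K$ bits per cluster. Unknown $K$, unequal weights and adversarial centroids add nothing to first order. At low signal-to-noise ratio, giving up interaction multiplies this cost by $4.9108\ldots$

These results assume a broadcast channel and public randomness. The one-shot threshold is proved for Gaussian centroids and prescribed message lengths, and its decoder is not polynomial-time. When $r^2d/\lambda\to0$ in the setting of Theorem 2, we only place the interactive constant between $1$ and $\beta_*$. Whether feedback still helps in that regime remains open.

## Appendix A. Quantizers of a Gaussian vector

**Lemma 2.** *Let $Z\sim\mathcal N(0,I_d)$, let $M$ be its image under an encoder of size $b\ge1$, and let $v=\mathbb E[Z\mid M]$.*

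*(i) $\mathbb E\|v\|^k\le C_kb^{k/2}$.*

*(ii) Let $Z'$ be standard Gaussian with correlation $\varrho\in[0,1/2]$ with $Z$. If $v'$ is the conditional mean of $Z'$ given any function of $Z'$, then $\|\langle v,v'\rangle\|_k\le C_k(\varrho b+\sqrt b)$.*

*(iii) For every real function $w$ of $M$, $\ \|\mathbb E[wvv^{\mathsf T}]\|_F\le\|w\|_2(\sqrt{c_*b}+3)$.*

*Proof.* Let $P$ be the law of $M$ and $\iota=-\ln P(M)$. If $M$ takes at most $e^b$ values, then $\mathbb P(\iota>b+x)\le e^{-x}$, and (i) follows from (2). If $b\ge2d$, it follows from Jensen's inequality.

For (ii), Jensen's inequality shows that $v'$ is sub-Gaussian with variance proxy $1$. By (1), the event $\{M=m,\ |\langle v,v'\rangle|>x\|v\|\}$ has probability at most $\sqrt2e^{-x^2/4}P(m)^{1/(1+\varrho^2)}$. Summing over at most $e^b$ values gives
$$\mathbb P(|\langle v,v'\rangle|>x\|v\|)\le\sqrt2e^{\varrho^2b-x^2/4}.$$
If $b\ge2d$, the same bound follows from the Cauchy–Schwarz inequality, since the density of $(Z,Z')$ relative to the product law has second moment $(1-\varrho^2)^{-d}$. Combining this bound with (i) proves (ii).

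For (iii), the squared norm equals $\mathbb E[w\tilde w\langle v,\tilde v\rangle^2]$, where tildes denote an independent copy. We may therefore assume $w\ge0$. Let $\nu$ be the law tilted by $w/\|w\|_1$. Work in an eigenbasis of $\mathbb E_\nu vv^{\mathsf T}$, with eigenvalues $a_i$. Put
$$c_i=\mathbb E_\nu\mathrm{Var}(Z_i\mid M),\qquad e_i=a_i+c_i-1=\mathbb E_\nu[Z_i^2-1],\qquad\gamma_i=\min(a_i,1-c_i)_+.$$
Then $a_i\le\gamma_i+|e_i|$, and Bessel's inequality gives $\sum e_i^2\le2\|w\|_2^2/\|w\|_1^2$.

The quantity $\iota$ is the relative entropy of the law of $Z$ given $M$ with respect to $\mathcal N(0,I_d)$. By the maximum entropy property of Gaussian laws and convexity,
$$2\mathbb E_\nu\iota\ge\sum_i(a_i+c_i-1-\ln c_i)\ge-\sum_i\ln(1-\gamma_i)\ge\frac2{c_*}\sum_i\gamma_i^2.$$
With at most $e^b$ values, $\mathbb E_\nu\iota\le(b+2)\|w\|_2/\|w\|_1$. With $b\ge2d$, we have directly $\sum\gamma_i^2\le d\le c_*b$. The triangle inequality concludes the proof. ∎

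## Appendix B. Spectrum of the conditional second moment

**Lemma 3.** *For an encoder of size $b$, define $u(t)$ and $\Sigma(t)=\mathbb E[u(t)u(t)^{\mathsf T}\mid W]$ as in Proposition 2. There are absolute constants $\epsilon_k\to0$ such that, for each even $k\ge4$,*
$$\int_0^r(\mathbb E\operatorname{tr}\Sigma(t)^k)^{1/k}dt\le(c_*/2+\epsilon_k+o(1))\,r^2b,$$
*uniformly over encoders as $r\to0$ and $r^2b\to\infty$.*

*Proof.* Fix $t$ and put $v=\sqrt{1-t}\,u(t)$. Given $W_t$, this is a vector as in Lemma 2. A *copy* of $v$ is the vector obtained from another measurement of the same cluster with the same encoder. Write $[v,v']=\langle v,v'\rangle/(rb)$. By Lemma 2(ii), the bracket of two distinct copies has bounded moments of every order.

Define $\mu_k=\mathbb E\operatorname{tr}\big((1-t)\Sigma(t)/(rb)\big)^k$. This is the mean of the product of the brackets around a cycle of $k$ copies, so $\mu_k\le C_k$ for $k\ge2$. We shall prove that, for all $t$ outside a set of measure $o(r)$,
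$$\mu_{k+1}\le c_*(1-t/r)\mu_k+o(1).\tag{11}$$

Write $k=2j+2$ and fix an integer $s$. Take $n=sj+1$ auxiliary copies $v_0$ and $v_{il}$, and set
$$w(v)=\frac1s\sum_{i=1}^s[v,v_{i1}][v_{i1},v_{i2}]\cdots[v_{ij},v_0].$$
All moments of $w(v)$ are bounded. Let $v'$ be one more copy. Two different terms of the sum close up into a cycle, so
$$\mathbb Ew(v)^2=\mu_k+O_k(1/s),\qquad\mathbb E\big[w(v)w(v')[v,v']\big]=\mu_{k+1}+O_k(1/s).\tag{12}$$

Let $\mathcal G$ record $W_t$ and the auxiliary measurements. Given $\mathcal G$, the centroid has law $\mathcal N(\widetilde W,(r-t')I)$, for a deterministic $t'$ with $0\le t'-t\le2nr^2$. Let $Y,Y'$ be the measurements behind $v,v'$. Then $(W_t,\widetilde W,Y)$ has the law of $(W_t,W_{t'},Y)$.

Given $\mathcal G$, the vector $\widetilde Z=(Y-\widetilde W)/\sqrt{1-t'}$ and its analogue for $Y'$ are standard Gaussian, with correlation $(r-t')/(1-t')$. The Hermite expansion of $h=w(v)v$ gives
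$$\mathbb E[w(v)w(v')\langle v,v'\rangle]\le\mathbb E\|\mathbb E[h\mid\mathcal G]\|^2+\frac{r-t}{1-r}\,\mathbb E\|\mathbb E[h\widetilde Z^{\mathsf T}\mid\mathcal G]\|_F^2+r^2\mathbb E\|h\|^2.\tag{13}$$

The last term is $O(r^2b)$ by Lemma 2(i). The first equals $\mathbb E[w(v)w(v'')\langle v,v''\rangle]$, where $v''$ comes from a measurement $Y''$ that is an independent copy of $Y$ given $\mathcal G$. Given $W_t$, the vectors $Y$ and $Y''$ have correlation $O(r^2)$. By Lemma 2(ii), the first term is $O(r^2b+\sqrt b)=o(rb)$.

For the middle term, let $\tilde v=\mathbb E[\widetilde Z\mid M,\mathcal G]$. Given $\mathcal G$, the weight $w(v)$ is a function of $M$. Lemma 2(iii) thus gives
$$\mathbb E\|\mathbb E[w(v)\tilde v\widetilde Z^{\mathsf T}\mid\mathcal G]\|_F^2\le(c_*+o(1))\,b\,\mathbb Ew(v)^2.$$
By Bessel's and Hölder's inequalities, the same expression with $v-\tilde v$ in place of $\tilde v$ is at most
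$$\mathbb E[w(v)^2\|v-\tilde v\|^2]\le C\big(b\,\mathbb E\|v-\tilde v\|^2\big)^{1/2}.$$

Now $v-\tilde v$ has the law of $\sqrt{1-t}\,u(t)-\sqrt{1-t'}\,u(t')$. By the Brownian bridge formula, $u$ is a martingale for the filtration of $W$ enlarged by $M$. So $I(t)=\mathbb E\|u(t)\|^2=O(b)$ is nondecreasing, and $\mathbb E\|u(t')-u(t)\|^2=I(t')-I(t)$. The integral of this difference over $t$ is $O(r^2b)$. Hence $\mathbb E\|v-\tilde v\|^2=O(\sqrt r\,b)$ outside a set of times of measure $O(r^{3/2})$.

Divide (13) by $rb$, use (12), and let $s$ grow sufficiently slowly. This proves (11).

Hölder's inequality gives $\mu_k^{k-1}\le\mu_2\mu_{k+1}^{k-2}$. With (11), it follows that
$$\mu_k\le C_2\big(c_*(1-t/r)\big)^{k-2}+o(1).$$
Take $k$-th roots and integrate, using $\mu_k\le C_k$ at the exceptional times. The lemma follows because $\int_0^1C_2^{1/k}(c_*x)^{1-2/k}dx\to c_*/2$. ∎

## Appendix C. The signature test

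**Lemma 4.** *For $0<\epsilon\le1/100$, there are $c,C>0$ such that the following holds in the worst-case model when $L\ge C$ and $r^2d\ge C\ln L$. After a preamble of at most $CL/r^2$ bits, sent by at most $L$ sensors, there is a test with signatures of at most $(1+30\epsilon)r^{-2}\log_2L+C$ bits such that, for two other sensors:*

*(a) given that both lie in any specified cluster, rejection has probability at most $L^{-c}$;*

*(b) the probability that they lie in different clusters and the signature is accepted is at most $L^{-1-c}$.*

*Proof.* Rescale so that $\sigma=1$. Put $\kappa=\epsilon^2$, $\zeta=\epsilon^5r/128$ and $m=\lceil r^{-2}\ln^2L\rceil$. Draw public vectors $\omega_1,\dots,\omega_m\sim\mathcal N(0,\epsilon I/d)$. Map each measurement $Y$ to the unit vector
$$x=m^{-1/2}\big(\cos\langle\omega_i,Y\rangle,\ \sin\langle\omega_i,Y\rangle\big)_{i\le m}.$$

*1) Anchors.* Given points $c_0,\dots,c_t$ of the unit ball, called anchors, draw fresh public standard exponential variables $\xi_j$. The score of anchor $j$ at $x$ is
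$$\|x-c_j\|^2-\kappa^2\xi_j/(64\ln L).$$
Let $j(x)$ minimize the score. Let $\mathcal J(x)$ be the set of indices whose score is within $\epsilon\kappa^2/64$ of the minimum. Since $\mathbb P(\xi>a-\epsilon\ln L)\le L^\epsilon\mathbb P(\xi>a)$ for all $a$, we have $\mathbb E|\mathcal J(x)|\le L^\epsilon$.

Call a pair $(x,x')$ *aligned* if $j=j(x)$ belongs to $\mathcal J(x')$ and $\langle x-c_j,x'-c_j\rangle>\kappa$.

*2) Preamble.* Start with $c_0=0$. At each step, a fresh sensor $x$ broadcasts the new anchor $c_{j(x)}+\frac\kappa4(x-c_{j(x)})$. Its coordinates are rounded towards zero to multiples of $\kappa^2/(64\sqrt{2m})$, and a unary code takes $O(m)$ bits. The number of steps is public and uniform on $\{0,\dots,n-1\}$, where $n=\lceil L/\ln^2L\rceil$. The total cost is $O(L/r^2)$.

At each step, all shifts are at most $3\ln L$ with probability at least $1-L^{-2}$. If this holds and $(x,x')$ is aligned, the new anchor decreases $\min_j\|x'-c_j\|^2$ by at least
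$$\kappa^2/4-\kappa^2/16-\kappa^2/16=\kappa^2/8.$$
The two losses come from the shifts and from the rounding. This minimum starts at $1$ and never increases. Averaging over the steps shows that, after the preamble, a fresh pair is aligned with probability at most $8/(\kappa^2n)+L^{-2}=O(L^{-1}\ln^2L)$.

*3) Regular pairs.* Put
$$D_0=2(1-e^{-\epsilon})+2\zeta,\qquad D_1=2(1-e^{-\epsilon/(1-r)})-\zeta.$$
Then $D_1\ge\epsilon$. The inequality $1-e^{-ra}\ge r(1-e^{-a})$, at $a=\epsilon/(1-r)$, gives
$$1-D_0/D_1\ge(1-2\epsilon)r.\tag{14}$$
Write $D=\|x-x'\|^2$. A pair from different clusters is *regular* if $D\ge D_1$. A pair from one cluster is regular if $D\le D_0-\zeta$ and the squared distances of $x$ and $x'$ to each anchor differ by at most $\zeta$.

Whatever its labels, a pair is regular with probability at least $1-L^{-2}$. Indeed, $D$ has mean $2-2\exp(-\epsilon\|Y-Y'\|^2/2d)$ over the $\omega_i$. Hoeffding's inequality and chi-square tail bounds then give the conditions on $D$. For the anchors, the map $Y\mapsto x$ is $3/\sqrt{\min(d,m)}$-Lipschitz with probability at least $1-e^{-d/2}$, so Gaussian concentration applies to each $\langle x-x',c_j\rangle$. The total failure probability is at most $CL\exp(-c\zeta^2\min(d,m))\le L^{-2}$.

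*4) Signature and test.* Let $j=j(x)$. The sender announces the least multiple $a$ of $\kappa$ that is at least $\|x-c_j\|^2+\kappa$, which takes $O(1)$ bits. With $R=\max(a,D_1/2)\le5$, define the unit vectors
$$\psi_l(y)=R^{-1/2}\Big(y-c_l,\ \sqrt{R-\|y-c_l\|^2}\Big).$$
Let $e_H$ be the expected maximum of $H$ independent standard Gaussian variables. Fix a power of two $H$ with $e_H^2\ge2(1-\epsilon)\ln H$. Let $s$ be the least integer with
$$se_H^2(1-10\epsilon)^2r^2\ge2(1+2\epsilon)\ln L.$$
Draw public standard Gaussian vectors $g_{lih}$, for every anchor $l$, $i\le s$ and $h\le H$. The sender announces $h_i=\arg\max_h\langle g_{jih},\psi_j(x)\rangle$ for each $i$. It does not announce $j$. The signature has the stated length.

Put $\alpha=1-D_0/(2R)$. The receiver accepts if some $l\in\mathcal J(x')$ satisfies $\|x'-c_l\|^2\in[a-3\kappa,a]$ and
$$U_l:=\frac1{se_H}\sum_i\langle g_{lih_i},\psi_l(x')\rangle\ge\alpha-\kappa r.$$
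Over the vectors $g$, the mean of $U_l$ is $\langle\psi_j(x),\psi_j(x')\rangle$ if $l=j$, and $0$ otherwise. A maximum of independent standard Gaussian variables is sub-Gaussian with variance proxy $1$. Each tail of $U_l$ at distance $y$ from its mean is therefore at most $\exp(-se_H^2y^2/2)$.

*5) Errors.* For a regular pair from one cluster, the index $j$ is tested, and $\|\psi_j(x)-\psi_j(x')\|^2\le(D+\zeta)/R\le D_0/R$. The mean of $U_j$ is thus at least $\alpha$, and rejection has probability at most $L^{-\kappa^2}$. This proves (a).

Now take a regular pair from different clusters, and a tested index $l$. If $l\ne j$, the mean is zero, whereas $\alpha\ge(1-2\epsilon)r$ by (14). If $l=j$, the mean lies below $\alpha$ by at least
$$\frac{D-D_0}{2R}\ge(1-2\epsilon)r\,\frac D{2R}\ge2\kappa r.$$
If in addition the pair is not aligned, then $D\ge\max(2a-7\kappa,D_1)\ge2R(1-7\epsilon)$, and this gap is at least $(1-9\epsilon)r$.

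Each tested index therefore causes acceptance with probability at most $L^{-1-2\epsilon}$. The one exception is the index $j$ of an aligned pair, for which the bound is $L^{-\kappa^2}$. The probability in (b) is at most
$$L^{-1-\epsilon}+O(L^{-1-\kappa^2}\ln^2L)+L^{-2}\le L^{-1-c}.\qquad∎$$
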